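\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb E}
\newcommand{\sE}{\mathsf E}
\newcommand{\MRF}{\mathrm{MRF}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\fM}{\mathfrak M}

\title{Minimax rates for discrete diffusions on categorical Markov random fields of growing length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Text, protein sequences and spin configurations are long categorical vectors, so a guarantee for generating them should scale correctly with their length. Kumar and Deb recently studied discrete diffusions trained on $n$ samples from an order-$d$ Markov random field on $[S]^D$, with normalized potentials and a bounded flip ratio. Their Kullback--Leibler bound is $\widetilde O(S^d/n)$, up to a polynomial in $D$ of degree at least $6d+9$. We find the correct dependence on $D$, and we remove the normalization. Put $\rho=D^dS^d/n$. On their class, score entropy training followed by $\tau$-leaping attains $\min\{\rho,D\sqrt{S^d/n},D\}$ up to logarithms, and no method does better. When the error is small, we determine the rate up to constants, jointly in $n$, $D$ and $S$. Under the flip ratio condition alone, which allows interactions of unbounded width, the same method attains $\min\{\rho,\sqrt\rho,D\}$ up to logarithms. This is also optimal for fixed $S$ and a large constant flip ratio, as we show by hiding information in the pure states of a low-temperature field. The upper bounds rest on a reverse Poincar\'e inequality for low-degree functions that holds at every temperature.
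\end{abstract}

\section{Introduction}

Discrete diffusion models generate categorical data by learning to undo a Markov noising process \cite{Austin,Campbell}. A standard training criterion is the score entropy of \cite{Lou}, and a standard sampler is $\tau$-leaping. We ask how many observations this pipeline needs. The data are independent draws $x^{(1)},\dots,x^{(n)}$ from an unknown law $q^\star$ on $[S]^D$. The error is $\KL(q^\star\|p_T)$, where $p_T$ is the law of the generated sample.

Without structure, the error is governed by $S^D/n$ \cite{CW}. Kumar and Deb \cite{KD} avoid this rate under two conditions. First, the \emph{normalized} mass function $q^\star$ is a product of potentials with values in $[0,1]$, each involving $d$ coordinates. Second, changing one coordinate changes $q^\star$ by a factor of at most $R$. We call this class $\MRF_d(R)$. The statistical term in their main result \cite[Theorem 4]{KD} is at least a constant multiple of
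\begin{equation}\label{eq:KD}
TR^4\,\frac{D^{4d+6}S^d+D^{6d+9}}{n},
\end{equation}
where $T$ is the noising horizon. For fixed $D$ their bound is optimal up to logarithms. When $D$ grows, it requires more than $D^{21}$ observations even for pairwise models. The normalization is also restrictive: it fails for the frustrated Ising ladders in their experiments \cite[Appendix A]{KD}.

A parameter count suggests that the right rate is $\rho:=D^dS^d/n$. We show that this is true only for large $n$, and that the risk is polynomially smaller for smaller $n$. Let $\cG_d(R)$ be the class obtained by dropping the normalization. Up to logarithms, the minimax risks are
\[
\min\Bigl\{\rho,\ D\sqrt{S^d/n},\ D\Bigr\}\ \text{ on }\MRF_d(R),
\qquad
\min\bigl\{\rho,\ \sqrt\rho,\ D\bigr\}\ \text{ on }\cG_d(R),
\]
the second for fixed $S$ and a large constant $R$. Discrete diffusion attains both.

\subsection{Contributions}

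\begin{enumerate}
\item \emph{Curvature at every temperature.} The flip ratio alone makes the log-partition function strongly convex in an explicit weighted norm, with a constant free of $D$ and $S$ (Proposition~\ref{prop:curv}). No bound on degree, width or mixing time is needed.

\item \emph{An end-to-end bound without normalization.} Theorem~\ref{thm:main} covers all of $\cG_d(R)$ and holds for all sampling grids at once. On $\MRF_d(R)$, its statistical term improves \eqref{eq:KD} for all parameter values.

\item \emph{The exact sample complexity.} For $\varepsilon\le c_d/\log S$ and large $D$, the number of observations needed to reach error $\varepsilon$ on $\MRF_d(R)$ is
\begin{equation}\label{eq:sc}
\asymp_{d,R}\ \frac{D^2S^d\log^2S}{\varepsilon^2}\,\log\Bigl(1+\frac{\varepsilon D^{d-2}}{\log^2S}\Bigr).
\end{equation}
Thus the exponent of $D$ is two at every order $d\ge2$. On $\cG_d(R)$ the number is $\asymp_{d,R}D^dS^d/\varepsilon$.

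\item \emph{A square-root regime for unbounded width.} On $\cG_d(R)$, with $S$ fixed and $R$ a large constant, the risk is $\sqrt{D^d/n}$ up to logarithms for $D^{d-2}\le n\le D^d$ (Corollary~\ref{cor}). Up to logarithms, the error per token therefore starts to fall at $n=D^{d-2}$. On $\MRF_d(R)$, it vanishes once $n\gg\log D$.
\end{enumerate}

These results are statistical. As in \cite{KD}, the network has size exponential in $D$, and the loss is averaged exactly over the noised state. We also integrate the loss over time, whereas \cite{KD} draws one time per observation. For $d\ge3$ and $\rho\gg1$, we do not determine the risk on $\cG_d(R)$ when $R$ is small or $S$ grows.

\subsection{Literature review}

Minimax theory for discrete diffusions is available for unstructured targets \cite{CW} and for targets with small effective support \cite{Blunda,YC}. The laws considered here have exponentially large effective support. Samplers driven by a given score are analyzed in \cite{DHW}. The closest work is \cite{KD}, from which we take the model, the time-dependent sampler and the idea of storing each potential entry once. The relation between integrated denoising losses and likelihood is known \cite{Campbell,Lou,Jeon,Chewi}. Lemmas~\ref{lem:lik} and~\ref{lem:tau} give the versions we need.

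For graphical models, total variation rates of parameter-counting type appear in \cite{DMR,BCD}. Efficient estimators usually assume bounded width, that is, a bounded total interaction strength at each coordinate \cite{KM,DKY}. Dud\'ik, Phillips and Schapire \cite{DPS} bound the KL error of regularized maximum likelihood by the $\ell_1$ norm of the parameters. The third entry of \eqref{eq:rn} below uses their argument. The shape of the rate \eqref{eq:Psi} is that of Gaussian estimation over $\ell_1$ balls \cite{DJ}.

Strong convexity of log-partition functions is a known route to learning local Hamiltonians \cite{Anshu}. An inequality resembling \eqref{eq:onestep} was proved for Poisson functionals in \cite{ST}. Our lower bounds use an information inequality of Haussler and Opper \cite{HO}, the Fourier analysis of the linearity test \cite{BCHKS}, and Chatterjee's method for mean-field equations \cite{Chatterjee}. The last construction is in the spirit of dense associative memories \cite{KH}.

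\subsection{Organization}

Section~\ref{sec:problem} sets up the problem, Section~\ref{sec:method} describes the method, and Section~\ref{sec:theory} states the results. The appendices contain the proofs.

\subsection{Notation}

We identify $[S]$ with $\mathbb Z_S$. We write $d_H$ for Hamming distance, $y\sim x$ if $d_H(x,y)=1$, and $x^{A\to a}$ for $x$ with its coordinates in $A$ set to $a$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_r$ refer to the uniform law.

The operator $\sE_i$ averages coordinate $i$ uniformly, and $\partial_i=I-\sE_i$. Their products over $i\in A$ are $\sE_A$ and $\partial_A$. The components $g_A=\partial_A\sE_{A^c}g$ are orthogonal, depend only on $x_A$, and sum to $g$. We say that $g$ has degree at most $d$ if $g_A=0$ for $|A|>d$. Constants $c,C$ are absolute unless subscripted or stated otherwise.

\section{Problem formulation}\label{sec:problem}

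Throughout, $1\le d\le D$, $S\ge2$ and $T\ge1$. Since the classes grow with $R$, we assume $R\ge2$.

\subsection{Target distributions}

A positive law $q$ has \emph{flip ratio} at most $R$ if $q(y)\le Rq(x)$ whenever $y\sim x$. In that case
\begin{equation}\label{eq:mass}
R^{-D}\le S^Dq(x)\le R^D\qquad\text{for all }x.
\end{equation}
Given tables $w_m:[S]^m\to\mathbb R$ indexed by the $d$-element sets $m\subseteq[D]$, put $f_w(x)=\sum_mw_m(x_m)$ and $q_w\propto e^{f_w}$.

\begin{definition}
The class $\cG_d(R)$ consists of all $q_w$ with flip ratio at most $R$. Its subclass $\MRF_d(R)$ consists of the laws that can be written as $\prod_m\psi_m(x_m)$ with $0\le\psi_m\le1$. For a \emph{budget} $\Lambda\ge1/2$, let
\[
\cW=\Bigl\{w:\ \max_{y\sim x}|f_w(y)-f_w(x)|\le\log R,\quad \max_x\sum_m|w_m(x_m)|\le\Lambda D\Bigr\},
\]
and let $\cG_d(R,\Lambda)=\{q_w:w\in\cW\}$. The set $\cW$ is convex and compact.
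\end{definition}

\subsection{The forward chain and the score}

Uniform noising has generator $Qg(x)=S^{-1}\sum_{y\sim x}(g(y)-g(x))$ and semigroup
\begin{equation}\label{eq:Pt}
P_t=e^{tQ}=\prod_{i=1}^D\bigl(e^{-t}I+(1-e^{-t})\sE_i\bigr).
\end{equation}
The score of a law $q$ is $s^q_t(y,x)=P_tq(y)/P_tq(x)$ for $y\sim x$. The kernel $P_t$ is positive and commutes with translations. Hence $s_t^q\in[1/R,R]$ when $q$ has flip ratio at most $R$.

\subsection{Neural score model}

\begin{proposition}[Score approximation]\label{prop:net}
For $0<\eta\le1$ there is a ReLU network with input $(x,t)$ and at most $S^D(DSR/\eta)^{C_d}$ units, whose only trainable parameters are the entries of $w$, with the following property. For all $w\in\cW$, $t\in(0,T]$ and $y\sim x$, its outputs satisfy
\[
s^w_t(y,x)\in[1/R,R],\qquad |\log s^w_t(y,x)-\log s^{q_w}_t(y,x)|\le\eta .
\]
\end{proposition}

We use this network with $\eta=1/(2DRTn)$.

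\section{Method}\label{sec:method}

\subsection{Score estimation}

For a positive score $s$, define
\[
G^s_t(x)=\frac1S\sum_{y\sim x}\bigl\{s_t(y,x)-1-\log s_t(x,y)\bigr\},
\qquad
\widehat{\mathcal L}(s)=\frac1n\sum_{k=1}^n\int_0^TP_tG^s_t(x^{(k)})\,dt .
\]
Up to an additive constant, $P_tG_t^s$ is the implicit score entropy loss, which equals the denoising one \cite{Lou,KD}. Let $\widehat w$ minimize $\widehat{\mathcal L}(s^w)$ over $\cW$ to within $1/n$, and put $\widehat s=s^{\widehat w}$. Any numerical integration rule with uniform error at most $1/(2n)$ is therefore allowed.

\subsection{$\tau$-leaping sampling}

We use Algorithm 1 of \cite{KD}, indexed by forward time. Choose a grid $0=t_0<\dots<t_N=T$ with largest step $\Delta$, and draw $z_N$ uniformly. Let $a$ range over the $D(S-1)$ vectors of $\mathbb Z_S^D$ with one nonzero coordinate. For $k=N,\dots,1$, draw independent counts and update by
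\[
N_a\sim\operatorname{Poisson}\Bigl(\frac1S\int_{t_{k-1}}^{t_k}\widehat s_t(z_k+a,z_k)\,dt\Bigr),
\qquad z_{k-1}=z_k+\sum_aN_aa .
\]
The law of $z_0$ given the data is $p_T$.

\section{Theoretical results}\label{sec:theory}

\subsection{Budgets and curvature}

Both classes of interest have a budget that is known to the learner.

\begin{proposition}[Budgets]\label{prop:budget}
We have $\MRF_d(R)\subseteq\cG_d(R,\log(SR))$. If $d\ge2$, then $\cG_d(R)=\cG_d(R,C_dD^{d/2-1}\log R)$.
\end{proposition}

For $g$ of degree at most $d$, put
\[
\|g\|_*^2=\sum_{A\ne\emptyset}D^{|A|-d}\|g_A\|_2^2,\qquad
\Gamma=\bigl(12d^2R^4\log(eR)\bigr)^d .
\]

\begin{proposition}[Curvature]\label{prop:curv}
If $q\in\cG_d(R)$ and $g$ has degree at most $d$, then $\|g\|_*^2\le\Gamma\Var_q(g)$.
\end{proposition}

\subsection{Score estimation}

Our rate function is
\begin{equation}\label{eq:Psi}
\Psi(\Lambda)=\Lambda D\sqrt{\frac{S^d}{n}\log\Bigl(1+\frac{D^{2d-2}S^d}{\Lambda^2n}\Bigr)} .
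\end{equation}
It satisfies $\Psi(\Lambda)\le\rho$, $\Psi(K\Lambda)\le K\Psi(\Lambda)$ for $K\ge1$, and $\Psi(D^{d/2-1})=\sqrt{\rho\log(1+\rho)}$. Define
\begin{equation}\label{eq:rn}
r_n=\min\Bigl\{(3R)^d\Gamma\,\Psi(\Lambda),\ \ \rho D\log R,\ \ \Lambda D\sqrt{\frac{dS^d\log(DS)}{n}},\ \ D\log R\Bigr\}.
\end{equation}
The first entry is the sharp one for fixed $R$. The others depend on $R$ at most logarithmically.

\begin{theorem}[Estimation rate]\label{thm:est}
Let $q^\star\in\cG_d(R,\Lambda)$ and $\xi\ge1$. With probability at least $1-e^{-\xi}$,
\[
\KL(q^\star\|q_{\widehat w})\le C\Bigl(r_n+\frac{\xi D\log R}{n}+DSe^{-T}\Bigr).
\]
\end{theorem}

\subsection{Sampling guarantees}

\begin{theorem}[End-to-end rate]\label{thm:main}
Let $q^\star\in\cG_d(R,\Lambda)$ and $\xi\ge1$. With probability at least $1-e^{-\xi}$, for all grids at once,
\[
\KL(q^\star\|p_T)\le C\Bigl(r_n+\frac{\xi D\log R}{n}+DSe^{-T}\Bigr)+3TD^2\log(eR)\,\Delta .
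\]
In particular, if $T=\log(enDS)$ and $\Delta\le1/(nDT)$, then
\begin{equation}\label{eq:exp}
\E\,\KL(q^\star\|p_T)\le C_{d,R}\min\{\Psi(\Lambda),D\}.
\end{equation}
\end{theorem}

The second entry of \eqref{eq:rn} is already smaller than \eqref{eq:KD}. The discretization term has $\log R$ where \cite{KD} has $R$. Our horizon term has $S$ where theirs has $\log S$, which costs an additive $\log S$ in $T$.

\subsection{Lower bounds}

Let $\fM(\mathcal Q)=\inf_{\widehat p}\sup_{q\in\mathcal Q}\E\,\KL(q\|\widehat p)$, where the infimum is over all estimators based on $n$ observations.

\begin{theorem}[Lower bounds]\label{thm:low}
For each $d\ge2$ there are $c_d,D_0,R_0>0$ such that the following hold for all $D\ge D_0$, $S,R\ge2$ and $n\ge1$.
\begin{enumerate}
\item[(a)] $\fM(\cG_d(R,\Lambda))\ge c_d\min\{\Psi(\Lambda),1/\log S\}$ for every $\Lambda\ge1/2$. With $\Lambda=\log S$, the same bound holds for $\MRF_d(R)$.
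\item[(b)] $\fM(\MRF_d(R))\ge c_d\min\{\Psi(\log S),D\}\big/\bigl(\log^2S\,\sqrt{\log D}\bigr)$.
\item[(c)] If $d\ge3$, $R\ge R_0$ and $n\le D^d$, then $\fM(\cG_d(R))\ge c_d\min\{\sqrt{D^d/n},D\}/\log^dD$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Minimax optimality]\label{cor}
Fix $d\ge2$ and $R$, and let $D\ge D_0$. The method of Section~\ref{sec:method} attains each of the following.
\begin{enumerate}
\item[(i)] For $\varepsilon\le c_d'/\log S$, the least $n$ with $\fM\le\varepsilon$ has order \eqref{eq:sc} on $\MRF_d(R)$ and order $D^dS^d/\varepsilon$ on $\cG_d(R)$.
\item[(ii)] For all $n$ and $S$, $\fM(\MRF_d(R))$ equals $\min\{\rho,D\sqrt{S^d/n},D\}$ up to powers of $\log(DS)$.
\item[(iii)] For all $n$, fixed $S$ and $R\ge R_0$, $\fM(\cG_d(R))$ equals $\min\{\rho,\sqrt\rho,D\}$ up to powers of $\log D$.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $v=\sqrt{S^d/n}$ and $u=D^{d-1}v/\Lambda$, so that
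\begin{equation}\label{eq:uv}
\Psi(\Lambda)=\Lambda Dv\sqrt{\log(1+u^2)}=\Lambda^2D^{2-d}\,u\sqrt{\log(1+u^2)},\qquad \rho=\Lambda Dvu .
\end{equation}
The upper bounds follow from \eqref{eq:exp} and Proposition~\ref{prop:budget}. For (i), use part (a) and the fact that $u\sqrt{\log(1+u^2)}=t$ gives $u^2\asymp t^2/\log(1+t)$. Statement (ii) follows from part (b). Statement (iii) follows from part (a) if $n>D^d$, from part (c) if $n\le D^d$ and $d\ge3$, and from part (b) if $d=2$.
\end{proof}

\subsection{Proof technique}

For the exact score of a law, the integrated loss is its negative log-likelihood up to a terminal term. Training is therefore approximate maximum likelihood over the convex set $\cW$. The usual analysis loses a factor $D$, the range of the log-likelihood ratio. Curvature removes this loss and also lets us threshold the empirical noise, which produces \eqref{eq:Psi}.

For Theorem~\ref{thm:low}(c), we build a field with many pure states of comparable weight. In each state, a constant fraction of the spins have small unknown biases. The states are nearly orthogonal, so these biases largely cancel in the flip ratio. They must still be learned one state at a time.

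\begin{thebibliography}{99}\small
\bibitem{Anshu} A. Anshu, S. Arunachalam, T. Kuwahara and M. Soleimanifar. Sample-efficient learning of interacting quantum systems. \emph{Nature Physics}, 2021.
\bibitem{Austin} J. Austin et al. Structured denoising diffusion models in discrete state-spaces. \emph{NeurIPS}, 2021.
\bibitem{BCHKS} M. Bellare, D. Coppersmith, J. H\aa stad, M. Kiwi and M. Sudan. Linearity testing in characteristic two. \emph{IEEE Trans. Inform. Theory}, 1996.
\bibitem{Blunda} L. Blunda, T. Farghly, U. \c Sim\c sekli and A. Durmus. Discrete diffusion models are minimax optimal under sparsity. arXiv:2610.19020.
\bibitem{Bousquet} O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.}, 2002.
\bibitem{BCD} J. Brustle, Y. Cai and C. Daskalakis. Multi-item mechanisms without item-independence: learnability via robustness. arXiv:1911.02146.
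\bibitem{Campbell} A. Campbell et al. A continuous time framework for discrete denoising models. \emph{NeurIPS}, 2022.
\bibitem{Chatterjee} S. Chatterjee. Stein's method for concentration inequalities. \emph{Probab. Theory Related Fields}, 2007.
\bibitem{Chewi} S. Chewi, A. Kalavasis, A. Mehrotra and O. Montasser. DDPM score matching and distribution learning. Preprint, 2025.
\bibitem{CW} C. Cho and Y. Wu. Minimax optimality of score-entropy discrete diffusion. arXiv:2608.20635.
\bibitem{DKY} C. Daskalakis, V. Kandiros and R. Yao. Estimating Ising models in total variation distance. arXiv:2511.21008.
\bibitem{DMR} L. Devroye, A. Mehrabian and T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. arXiv:1806.06887.
\bibitem{DHW} D. Dmitriev, Z. Huang and Y. Wei. Efficient sampling with discrete diffusion models: sharp and adaptive guarantees. arXiv:2602.15008.
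\bibitem{DJ} D. Donoho and I. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. \emph{Probab. Theory Related Fields}, 1994.
\bibitem{DPS} M. Dud\'ik, S. Phillips and R. Schapire. Performance guarantees for regularized maximum entropy density estimation. \emph{COLT}, 2004.
\bibitem{HO} D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. \emph{Ann. Statist.}, 1997.
\bibitem{Jeon} M. Jeon, S. Shin, D. Jeon and A. No. Information-theoretic discrete diffusion. \emph{NeurIPS}, 2025.
\bibitem{KM} A. Klivans and R. Meka. Learning graphical models using multiplicative weights. \emph{FOCS}, 2017.
\bibitem{KH} D. Krotov and J. Hopfield. Dense associative memory for pattern recognition. \emph{NeurIPS}, 2016.
\bibitem{KD} S. Kumar and N. Deb. Sample complexity bounds for categorical Markov random fields via discrete diffusions. arXiv:2610.02128.
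\bibitem{Lou} A. Lou, C. Meng and S. Ermon. Discrete diffusion modeling by estimating the ratios of the data distribution. \emph{ICML}, 2024.
\bibitem{NS} N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity}, 1994.
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{ST} M. Schulte and V. Trapp. Lower bounds for variances of Poisson functionals. arXiv:2212.11896.
\bibitem{YC} D. Yoon and S. Chakraborty. Uniform discrete diffusion models are minimax optimal for estimating distributions with small effective support size. arXiv:2610.07655.
\end{thebibliography}

\appendix

\section{Preliminary lemmas}

The first lemma is the symmetrization argument of \cite{NS}.

\begin{lemma}[Second differences]\label{lem:markov}
Let $f$ have degree at most $d$ and change by at most $\log R$ between neighbors. For all $x$, $i$ and $b$,
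\[
\sum_{j\ne i}\max_c\bigl|f(x^{i\to b,\,j\to c})-f(x^{i\to b})-f(x^{j\to c})+f(x)\bigr|\le4d^2\log R .
\]
\end{lemma}

\begin{proof}
The function $h(y)=f(y^{i\to b})-f(y)$ has degree at most $d$, and $|h|\le\log R$. Let $c_j$ attain the $j$th maximum, and let $J$ be the set of $j\ne i$ with $h(x^{j\to c_j})>h(x)$. Starting from $x$, move each coordinate $j\in J$ to $c_j$ independently with probability $t$. The mean of $h$ is then a polynomial in $t$ of degree at most $d$, bounded by $\log R$ on $[0,1]$. Its derivative at zero is the sum of the terms with $j\in J$. Markov's inequality for polynomials bounds this derivative by $2d^2\log R$. The same argument applies to $-h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:budget}]
If $q=\prod\psi_m\in\MRF_d(R)$, take $w_m=\log\psi_m\le0$. By \eqref{eq:mass}, $\sum_m|w_m(x_m)|=-\log q(x)\le D\log(SR)$.

Now let $q\propto e^f$ lie in $\cG_d(R)$. Assign each $f_A$ with $A\neq\emptyset$ to one table $m\supseteq A$. It remains to bound $\sum_{A\ne\emptyset}|f_A(x)|$, which we do by a mixed-norm argument of Littlewood type. Fix $x$, and for $\omega\in\{0,1\}^D$ put
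\[
\phi(\omega)=\sE_{\{i:\omega_i=0\}}f(x)=\sum_Af_A(x)\prod_{i\in A}\omega_i .
\]
This function has degree at most $d$ and changes by at most $\log R$ between neighbors. Lemma~\ref{lem:markov} on the binary cube gives $\sum_{j\ne i}\|\partial_i\partial_j\phi\|_1\le d^2\log R$.

On that cube, $\|h\|_2\le e^d\|h\|_1$ for $h$ of degree at most $d$ \cite[Theorem 9.22]{OD}. At most $D^{d-2}$ sets of size at most $d$ contain a given pair. By Cauchy--Schwarz, the Walsh coefficients of $\phi$ satisfy
\[
\sum_{|A|\ge2}|\widehat\phi(A)|\le\sum_{i\ne j}D^{(d-2)/2}\|\partial_i\partial_j\phi\|_2\le e^dd^2D^{d/2}\log R .
\]
Singletons contribute at most $D\log R$. Expanding the Walsh functions in the monomials $\prod_{i\in A}\omega_i$ multiplies the total by at most $3^d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:curv}]
Write $q\propto e^f$. We use $R^{-1}\le\sE_iq/q\le R$ throughout. Put
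\[
\cE_A(h)=\sum_x(\sE_Aq)(x)\,(\partial_Ah)(x)^2,\qquad B=R+4d^2R^3\log R .
\]

\emph{Step 1 (Integration by parts).} For any $h$, let $\alpha_1=\sum_i\cE_{\{i\}}(h)$ and $\alpha_2=\sum_{i\ne j}\cE_{\{i,j\}}(h)$, the latter over ordered pairs. We claim that
\begin{equation}\label{eq:onestep}
\alpha_1^2\le\E_q[h^2]\,(B\alpha_1+\alpha_2).
\end{equation}
Let $Y=q^{-1}\sum_i(\sE_iq)\,\partial_ih$. Since $\partial_i$ is an orthogonal projection in $L^2(\sE_iq)$, we have $\E_q[hY]=\alpha_1$. By Cauchy--Schwarz, it suffices to bound
\[
\E_qY^2=\sum_{i,j}\sum_x\frac{\sE_iq\;\sE_jq}{q}\,\partial_ih\,\partial_jh .
\]
The terms with $i=j$ contribute at most $R\alpha_1$.

For $i\ne j$, let $M_{ij}(x)$ be the average over $b,c$ of the absolute second difference in Lemma~\ref{lem:markov}. The matrix $M(x)$ is symmetric, with row sums at most $4d^2\log R$. At $x$, the ratios $\sE_iq\,\sE_jq/q^2$ and $\sE_{\{i,j\}}q/q$ are the averages over $b,c$ of
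\[
e^{f(x^{i\to b})+f(x^{j\to c})-2f(x)}\qquad\text{and}\qquad e^{f(x^{i\to b,\,j\to c})-f(x)} .
\]
Both exponents are at most $2\log R$, so $|\sE_iq\,\sE_jq/q-\sE_{\{i,j\}}q|\le R^2qM_{ij}$.

Replace the weight in each off-diagonal term by $\sE_{\{i,j\}}q$. The result is $\alpha_2$, because $\partial_i$ and $\partial_j$ are commuting orthogonal projections for this weight. The replacement costs at most
\[
R^2\,\E_q\sum_{i\ne j}M_{ij}|\partial_ih||\partial_jh|\le4d^2R^2\log R\;\E_q\sum_i(\partial_ih)^2\le4d^2R^3\log R\;\alpha_1 .
\]
This proves \eqref{eq:onestep}.

\emph{Step 2 (Descent in the degree).} Assume $\E_qg=0$, and let $b_k=\sum_{|A|=k}\cE_A(g)$. Then $b_0=\Var_q(g)$ and $b_{d+1}=0$. Apply \eqref{eq:onestep} to $h(x)=\partial_Ag(x^{A\to a})$ with $|A|=k-1$. The average of $\cE_{A'}(h)$ over $a$ is $\cE_{A\cup A'}(g)$ if $A'\cap A=\emptyset$, and zero otherwise. Averaging over $a$, summing over $A$ and using Cauchy--Schwarz gives
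\[
(kb_k)^2\le b_{k-1}\bigl(Bkb_k+k(k+1)b_{k+1}\bigr).
\]
Downward induction from $k=d+1$ yields $kb_k\le(d-k+1)Bb_{k-1}$. Hence $b_k\le\binom dkB^kb_0$.

\emph{Step 3 (Return to the uniform law).} For $A\ne\emptyset$ we have $g_A=\sum_{A'\supseteq A}(-1)^{|A'\setminus A|}\partial_{A'}g$, with at most $D^{d-|A|}$ nonzero terms. Under $\sE_Aq$ the vector $x_A$ is uniform, and $\sE_Aq\le R^{|A'\setminus A|}\sE_{A'}q$. Therefore
\[
D^{|A|-d}\|g_A\|_2^2\le\sum_{A'\supseteq A}R^{|A'\setminus A|}\cE_{A'}(g).
\]
Summing over $A$ gives $\|g\|_*^2\le\sum_k(1+R)^kb_k\le(3RB)^db_0\le\Gamma b_0$.
\end{proof}

\begin{lemma}[Divergences]\label{lem:div}
Let $q'\propto qe^g$. If $q,q'\in\cG_d(R)$, then
\[
\KL(q\|q')\ge\frac{\|g\|_*^2}{2\Gamma},\qquad \sum_x\sqrt{q(x)q'(x)}\le\exp\Bigl(-\frac{\|g\|_*^2}{8\Gamma}\Bigr).
\]
For any $q$, if $|g|\le1$, then both $\KL(q\|q')$ and $\KL(q'\|q)$ are at most $4\E_qg^2$.
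\end{lemma}

\begin{proof}
Let $\phi(t)=\log\E_qe^{tg}$. Then $\phi''(t)$ is the variance of $g$ under the law proportional to $qe^{tg}$. The quantities $\KL(q\|q')$, $\KL(q'\|q)$ and $-\log\sum\sqrt{qq'}$ are the integrals of $\phi''$ over $[0,1]$ against $1-t$, $t$ and $\frac12\min(t,1-t)$, respectively. In the first case the intermediate laws lie in $\cG_d(R)$, so Proposition~\ref{prop:curv} applies. In the second case they are bounded by $e^2q$.
\end{proof}

\section{Proofs for sampling}

Put $\delta=1/n+DSe^{-T}$. For $w\in\cW$, write $G_t$ for $G^s_t$ with $s=s^w$, and $\bar G_t$ for $G^s_t$ with $s=s^{q_w}$. By Proposition~\ref{prop:net},
\begin{equation}\label{eq:GG}
|G_t-\bar G_t|\le2DR\eta=1/(Tn).
\end{equation}

\begin{lemma}[Loss and likelihood]\label{lem:lik}
At every state, $\bigl|D\log S+\int_0^TP_t\bar G_t\,dt+\log q_w\bigr|\le DSe^{-T}$.
\end{lemma}

\begin{proof}
With $q_t=P_tq_w$, we have $\frac d{dt}P_t\log q_t=P_t[Q\log q_t+Qq_t/q_t]=P_t\bar G_t$. The expression therefore equals $P_T\log(S^Dq_T)$. By \eqref{eq:Pt}, $(1-e^{-T})^D\le S^Dq_T\le(1+Se^{-T})^D$. This gives the bound, since $T\ge1$.
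\end{proof}

\begin{lemma}[Pointwise bound for $\tau$-leaping]\label{lem:tau}
If the sampler is run with $s^w$ on any grid, then at every state
\[
\log(q_w/p_T)\le\delta+3TD^2\log(eR)\,\Delta .
\]
\end{lemma}

\begin{proof}
Let $\mu_k$ be the law of $z_k$, and let $h=t_k-t_{k-1}$. Let $\bar s_a(z)$ be the average of $s^w_t(z+a,z)$ over $[t_{k-1},t_k]$. Take independent $N_a\sim\operatorname{Poisson}(h/S)$ and put $Z=y-\sum_aN_aa$, so that $Z\sim P_h(y,\cdot)$. Changing the Poisson means gives
\[
\mu_{k-1}(y)=\E\Bigl[\mu_k(Z)\prod_a\bar s_a(Z)^{N_a}e^{-h(\bar s_a(Z)-1)/S}\Bigr].
\]
We take logarithms and apply Jensen's inequality. The Poisson identity $\E[N_aF(Z)]=\frac hS\E F(Z-a)$ and concavity of the logarithm give
\[
\E[N_a\log\bar s_a(Z)]\ge\frac1S\int_{t_{k-1}}^{t_k}\E\log s^w_t(Z,Z-a)\,dt .
\]
Hence $\log\mu_{k-1}\ge P_h\log\mu_k-\int_{t_{k-1}}^{t_k}P_hG_t\,dt$. Apply $P_{t_{k-1}}$ and sum over $k$. Writing $\bar t=t_k$ for $t\in(t_{k-1},t_k]$, we obtain
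\begin{equation}\label{eq:elbo}
-\log p_T\le D\log S+\int_0^TP_{\bar t}\,G_t\,dt .
\end{equation}

For $q_t=P_tq_w$, formula \eqref{eq:Pt} gives $\sE_iq_t/q_t\le(1-e^{-t})^{-1}\le1+1/t$. The oscillation of $\bar G_t$ is therefore at most $D(\min\{R,1+1/t\}+2\log R)$. Its integral over $[0,T]$ is at most $3TD\log(eR)$. Also
\[
|P_{\bar t}\bar G_t-P_t\bar G_t|\le\Delta\|Q\bar G_t\|_\infty\le\Delta D\operatorname{osc}(\bar G_t).
\]
Combining this with \eqref{eq:elbo}, \eqref{eq:GG} and Lemma~\ref{lem:lik} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Average Lemma~\ref{lem:tau}, with $w=\widehat w$, under $q^\star$, and add Theorem~\ref{thm:est}. The event in that theorem does not involve the grid. Integrating the tail bound gives \eqref{eq:exp}, because $D/n\le C\min\{\Psi(\Lambda),D\}$ by \eqref{eq:uv}.
\end{proof}

\section{Proofs for score estimation}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
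Write $q^\star=q_{w^\star}$ with $w^\star\in\cW$, and let $\nu$ be the empirical law minus $q^\star$. Put $h_w=\log(q^\star/q_w)$, $b=2D\log R$, and
\[
Z_r=\sup\{|\nu h_w|:\ w\in\cW,\ \KL(q^\star\|q_w)\le r\}.
\]
By \eqref{eq:mass}, $|h_w|\le b$. This already gives the fourth entry of \eqref{eq:rn}. Since $e^{-h}-1+h\ge h^2/(2+b)$ for $h\le b$, we also have
\begin{equation}\label{eq:bern}
\E_{q^\star}h_w^2\le3b\,\KL(q^\star\|q_w).
\end{equation}

\emph{Step 1 (Localization).} Suppose that $\E Z_r\le\alpha+\sqrt{\alpha'r}$ for all $r>0$. We show that, with probability at least $1-e^{-\xi}$,
\[
\KL(q^\star\|q_{\widehat w})\le r:=C(\alpha+\alpha'+b\xi/n+\delta).
\]
The empirical mean of $h_w$ is convex in $w$ and vanishes at $w^\star$. By \eqref{eq:GG} and Lemma~\ref{lem:lik}, it is at most $3\delta$ at $\widehat w$, and hence on the segment from $w^\star$ to $\widehat w$. If $\KL(q^\star\|q_{\widehat w})>r$, some point of this segment has divergence exactly $r$. Then $r\le Z_r+3\delta$.

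Bousquet's inequality \cite{Bousquet} applies to the supremum $Z$ of empirical means of centered functions bounded by $U$ with variances at most $\sigma^2$. It gives $Z\le2\E Z+\sigma\sqrt{2\xi/n}+4U\xi/(3n)$ with probability at least $1-e^{-\xi}$. Here $U=2b$ and $\sigma^2=3br$. On this event $Z_r+3\delta<r$ if $C$ is large, which proves the claim.

It remains to find, for each of the first three entries of \eqref{eq:rn}, a pair with $\alpha+\alpha'$ at most a constant times that entry. Let $g=f_w-f_{w^\star}$. Then $\nu h_w=-\nu g$ and $|g|\le2\Lambda D$, so $Z_r\le4\Lambda D$.

\emph{Step 2 (First entry).} Let $\zeta_A(x)=S^{|A|}\nu\{y:y_A=x_A\}$, so that $\nu g=\sum_{A\ne\emptyset}\langle g_A,\zeta_A\rangle$. For $\lambda\ge0$,
\[
|\langle g_A,\zeta_A\rangle|\le\lambda\|g_A\|_1+\|g_A\|_2\,\|(|\zeta_A|-\lambda)_+\|_2 .
\]
Each $\partial_i$ has norm at most $2$ on $L^1$. Hence $\sum_A\|g_A\|_1\le3^d\sum_m\|w_m-w^\star_m\|_1\le2\cdot3^d\Lambda D$. Lemma~\ref{lem:div} gives $\|g\|_*^2\le2\Gamma r$, and $\sum_{A\neq\emptyset}D^{d-|A|}\le2D^d$. By Cauchy--Schwarz we may take
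\[
\alpha=2\cdot3^d\Lambda D\lambda,\qquad \alpha'=4\Gamma D^d\max_{|A|\le d,\;x}\E(|\zeta_A(x)|-\lambda)_+^2 .
\]
We have $q^\star(y_A=x_A)\le(R/S)^{|A|}$. So $\zeta=\zeta_A(x)$ is a mean of $n$ independent centered variables bounded by $S^d$, each of variance at most $(RS)^d$. Take $u,v$ from \eqref{eq:uv}, and put $\sigma=R^{d/2}v$ and $\ell=\log(1+u^2)$. Then $\E\zeta^2\le\sigma^2$, and $\E e^{t\zeta}\le e^{t^2\sigma^2}$ for $|t|\le\sigma^{-2}$. Write $\Psi=\Psi(\Lambda)$. There are three cases.
\begin{itemize}
\item If $u\le1$, take $\lambda=0$. Then $\alpha'\le4\Gamma R^d\rho\le C\Gamma R^d\Psi$.
\item If $u>1$ and $\sigma\sqrt\ell\le1$, take $\lambda=2\sigma\sqrt\ell$ and $t=\sqrt\ell/\sigma$. The inequality $z_+^2\le t^{-2}e^{tz}$ gives $\E(|\zeta|-\lambda)_+^2\le2\sigma^2e^{-\ell}/\ell$. Thus $\alpha=4\cdot3^dR^{d/2}\Psi$ and $\alpha'\le C\Gamma R^d\rho/u^2\le C\Gamma R^d\Psi$.
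\item If $\sigma\sqrt\ell>1$, then $Z_r\le4\Lambda D\le4R^{d/2}\Psi$.
\end{itemize}

\emph{Step 3 (Second entry).} The functions $g$ lie in a space of dimension at most $p=\binom DdS^d$, and $\Var_{q^\star}g\le3br$ by \eqref{eq:bern}. Expand the centered functions in an orthonormal basis in $L^2(q^\star)$. This gives $\E Z_r\le\sqrt{3brp/n}\le\sqrt{3b\rho r}$.

\emph{Step 4 (Third entry).} Index the table entries by $j=(m,a)$. Put $C_j=\{x:x_m=a\}$ and $\omega_j=q^\star(C_j)+S^{-d}$. Averaging the budget constraint under $q^\star$ and under the uniform law gives $\sum_j\omega_j|w_j-w^\star_j|\le4\Lambda D$. Hence $Z_r\le4\Lambda D\max_j|\nu(C_j)|/\omega_j$.

Each $\nu(C_j)/\omega_j$ is a mean of centered variables whose size and variance are at most $S^d$. Its moment generating function is thus at most $e^{t^2v^2}$ for $|t|\le v^{-2}$. If $v^2\log(2p)\le1$, the expected maximum is at most $2v\sqrt{\log(2p)}$. Otherwise we use $Z_r\le4\Lambda D$. In both cases $\E Z_r\le8\Lambda Dv\sqrt{\log(2p)}$.
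\end{proof}

\section{Proof of the score approximation}

\begin{proof}[Proof of Proposition~\ref{prop:net}]
Put
\[
F(x,\lambda)=\log\sum_ze^{f_w(z)-\lambda d_H(x,z)},\qquad \lambda_t=\log\frac{1+(S-1)e^{-t}}{1-e^{-t}} .
\]
By \eqref{eq:Pt}, $\log s_t^{q_w}(y,x)=F(y,\lambda_t)-F(x,\lambda_t)$. Let $\gamma=c\eta/(DS)$ and $\bar\lambda=\log(DSR/\gamma)$. The flip ratio gives $0\le F(x,\lambda)-f_w(x)\le DSRe^{-\lambda}$. So replacing $\lambda_t$ by $\min(\lambda_t,\bar\lambda)$ changes $F$ by at most $\gamma$.

The truncated function is continuous and monotone in $t$. A piecewise linear interpolant $\lambda\in[0,\bar\lambda]$ with $O(\bar\lambda/\gamma)$ pieces approximates it within $\gamma$. This changes $F$ by at most $D\gamma$.

The entries of $w$ enter as biases of first-layer units computing $(\pm w_j)_+$. A fixed linear map then forms every $f_w(z)$. The neighbors of $x$ are piecewise linear functions of $x$, and
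\[
\lambda d_H(x,z)=\sum_i\min\{\lambda,\bar\lambda|x^i-z^i|\}
\]
is computed exactly by ReLU units.

We evaluate $F$ by a binary tree of depth $\lceil D\log_2S\rceil$, using $\log(e^a+e^b)=\max(a,b)+\log(1+e^{-|a-b|})$. The last term is interpolated within $\gamma$ using $O(1/\gamma)$ pieces. The exact map is $1$-Lipschitz in the maximum norm, so the errors add along the depth.

Finally, clip $F(y,\lambda)-F(x,\lambda)$ to $[-\log R,\log R]$ and interpolate the exponential with mesh at most $\gamma$. The total error in the logarithm is at most $CDS\gamma\le\eta$. The number of units is as stated.
\end{proof}

\section{Proofs of the lower bounds}

In this appendix all constants, including those in $\asymp$, $\lesssim$ and $O(\cdot)$, may depend on $d$. The small constant $c_0$ is always chosen last.

\subsection{An information bound}

\begin{lemma}\label{lem:info}
Let $q\propto e^f$ and $q'\propto e^{f'}$ be independent draws from a prior on a finite subset of $\cG_d(2)$, and let $X\sim q$. Suppose that $\kappa\ge1$ and $J>0$ satisfy
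\[
\E\bigl[e^{-\kappa\|f-f'\|_*^2}\bigm|f\bigr]\le e^{-J}\quad\text{almost surely},\qquad nI(q;X)\le J/2 .
\]
Then the Bayes risk with $n$ observations is at least $cJ/\kappa$.
\end{lemma}

\begin{proof}
Let $I_N$ be the mutual information between $q$ and $N$ observations. The Bayes risk equals $I_{n+1}-I_n$. By exchangeability, these increments do not increase with $n$.

Following \cite{HO}, apply the Donsker--Varadhan inequality to the posterior, with half the log-likelihood as test function. Jensen's inequality then gives
\[
I_N\ge-\E\log\E_{q'}\prod_{k\le N}\sqrt{q'(X_k)/q(X_k)}\ge-\E_q\log\E_{q'}\Bigl(\sum_x\sqrt{q(x)q'(x)}\Bigr)^N .
\]
Here $\E_q$ and $\E_{q'}$ average over the prior. For $N=\lceil8\Gamma\kappa\rceil$, Lemma~\ref{lem:div} yields $I_N\ge J$. Since $I_n\le nI_1\le J/2$, we have $N>n$ and
\[
I_{n+1}-I_n\ge\frac{I_N-I_n}{N-n}\ge\frac J{2N}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}(a)}

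Write $\Psi=\Psi(\Lambda)$. Bayes risks do not increase with $n$, and $\Psi$ at most halves when $n$ increases by one. We may therefore assume $\Psi\le1/\log S$. With $u,v$ as in \eqref{eq:uv}, set
\[
\ell=\log(e+u^2),\qquad \pi=\frac{4^{-d-1}}{1+u\sqrt\ell},\qquad \epsilon=c_0v\sqrt\ell .
\]
Then
\begin{equation}\label{eq:par}
\log(1/\pi)\asymp\ell,\qquad \pi\epsilon D^d\le c_0\Lambda D,\qquad \pi\epsilon^2D^d\asymp c_0^2\Psi .
\end{equation}
If $u\le1$, then $\pi\asymp1$. If $u>1$, then $\pi D^d\asymp\Lambda^2D^2/\Psi\gtrsim D^2\log S$. In both cases $\pi D^d\gtrsim D$, and so $\epsilon\le1$ for small $c_0$.

\emph{The prior.} Let the table entries be $w_j=-\epsilon\theta_j$, with independent $\theta_j\sim\operatorname{Bernoulli}(\pi)$, and write $f=f_w$. For $y\sim x$, the difference $f(y)-f(x)$ is a sum of at most $D^{d-1}$ independent centered terms. Each has size at most $\epsilon$ and variance at most $2\pi\epsilon^2$. There are $e^{O(D\log S)}$ pairs $y\sim x$. Use Hoeffding's inequality if $u\le1$ and Bernstein's if $u>1$. With probability at least $3/4$,
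\[
\max_{y\sim x}|f(y)-f(x)|\lesssim\epsilon\sqrt{\pi D^d\log S}\lesssim c_0,\qquad \max_x|f(x)|\lesssim\epsilon\pi D^d\le c_0\Lambda D .
\]
Since $w\le0$, these bounds give $q_w\in\cG_d(2,\Lambda)$ for small $c_0$. If $\Lambda=\log S$, then $\sum_xe^{f(x)}\ge1$. Dividing one potential $e^{w_m}$ by this sum shows that $q_w\in\MRF_d(2)$.

Pair the symbols as $\{1,2\},\{3,4\},\dots$. A \emph{box} is a set $m$ together with one pair for each $i\in m$. There are $K=\binom Dd\lfloor S/2\rfloor^d\asymp D^dS^d$ boxes, each containing $2^d$ table entries. To a box attach the function $\chi$ that equals $\prod_{i\in m}(-1)^{x^i}$ on the box and zero elsewhere. These functions are orthogonal, with $\chi=\chi_m$ and $\|\chi\|_2^2=(2/S)^d$.

We have $\langle f,\chi\rangle=-\epsilon S^{-d}N_\chi$, where $N_\chi$ is a signed sum of the $\theta_j$ in the box. The integers $N_\chi$ are independent, and $\pi\le\Pr(N_\chi\ne0)\le2^d\pi$. If $D\ge D_0$, Chebyshev's inequality shows that at least $K\pi/2$ of them are nonzero, with probability at least $3/4$. Our prior is the law of $\theta$ conditioned on this event and the previous one. Their intersection has probability at least $1/2$.

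\emph{Separation.} Bessel's inequality gives $\|f-f'\|_*^2\ge\epsilon^2(2S)^{-d}\,\#\{\chi:N_\chi\ne N'_\chi\}$. Take $\kappa=(2S)^d\epsilon^{-2}\log(1/\pi)$. Under the unconditioned law of $\theta'$, each box with $N_\chi\ne0$ contributes a factor of at most $(2^d+1)\pi\le\sqrt\pi$. Hence, for $D\ge D_0$,
\[
\E\bigl[e^{-\kappa\|f-f'\|_*^2}\bigm|f\bigr]\le2\pi^{K\pi/4}\le e^{-J},\qquad J:=\tfrac18K\pi\log(1/\pi).
\]

\emph{Information.} Under the unconditioned law, independence gives $I(\theta;X)\le\sum_jI(\theta_j;X\mid\theta_{-j})$. Use the field with $\theta_j=0$ as reference law. By Lemma~\ref{lem:div}, the term with $j=(m,a)$ is at most $4\pi\epsilon^2\,\E\,q_w(x_m=a)$. The sum is at most $4\pi\epsilon^2D^d$.

Conditioning $\theta$ on an event of probability at least $1/2$ at most doubles the information. So $nI(q;X)\le8c_0^2\pi\ell D^dS^d\le J/2$ for small $c_0$. Lemma~\ref{lem:info} and \eqref{eq:par} give a Bayes risk $\gtrsim\pi\epsilon^2D^d\gtrsim\Psi$.\qed

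\subsection{Proof of Theorem~\ref{thm:low}(b)}

By \eqref{eq:uv}, $\min\{\Psi(\log S),D\}\lesssim D\min\{1,v\}\log S\sqrt{\log D}$. If $Dv\le1$, the claim follows from this bound and part (a).

Otherwise, form $\lfloor D/k\rfloor$ blocks of $k=\max\{D_0,\lceil1/v\rceil\}$ coordinates, taking $D_0$ to be an integer. Put independent copies of the prior from part (a) on the blocks, and leave the other coordinates uniform. The resulting laws lie in $\MRF_d(2)$. Since $kv\ge1$, each block has Bayes risk $\gtrsim1/\log S$. The posterior predictive law factorizes over the blocks, so these risks add. The total is $\gtrsim D\min\{1,v\}/\log S$.\qed

\subsection{Proof of Theorem~\ref{thm:low}(c)}

It suffices to treat spins $\pm1$. For general $S$, split the alphabet into parts of sizes $\lfloor S/2\rfloor$ and $\lceil S/2\rceil$, and replace each spin by a uniform symbol from its part. This preserves the order and at most doubles the flip ratio. Any estimator for the new field yields one for the binary field with no larger risk.

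\emph{Step 1 (Construction).} Let $L$ be the largest power of two with $(d+1)L\le D$, and let $\mathbb G=\mathbb F_2^{\log_2L}$. Write $\chi_k(a)=(-1)^{k\cdot a}$ and $\widehat x(k)=L^{-1}\sum_ax(a)\chi_k(a)$. For $x\in\{\pm1\}^{\mathbb G}$ we have $\sum_k\widehat x(k)^2=1$. Since $n\le D^d$, there is a subgroup $H\subseteq\mathbb G$ with
\[
|H|\asymp\max\bigl\{1,\sqrt{n/L^{d-2}}\bigr\}.\qquad\text{Put}\quad \epsilon^2=\frac{c_0}{|H|\log^dL}.
\]
We use blocks $x^0,\dots,x^{d-1},z\in\{\pm1\}^{\mathbb G}$. Any remaining spins are independent and uniform. Let
\[
V=\{k\in\mathbb G^{d-1}:k_0:=k_1+\dots+k_{d-1}\in H\},\qquad \Phi_k(x)=\prod_{b=1}^{d-1}\widehat{x^b}(k_b).
\]
Then $|V|=L^{d-2}|H|$ and $\sum_k\Phi_k^2\le1$. If all but one of $k_1,\dots,k_{d-1}$ are fixed, the last has exactly $|H|$ admissible values.

With $H_0=H$ and $H_b=\mathbb G$ for $b\ge1$, define
\[
U(x)=L\sum_{b=0}^{d-1}\Bigl(1-\sum_{k\in H_b}\widehat{x^b}(k)^3\Bigr)+\frac12\sum_a\Bigl(1-\prod_{b=0}^{d-1}x^b(a)\Bigr).
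\]
Take independent uniform signs $\theta_{jk}$ for $j\in\mathbb G$ and $k\in V$, and a large constant $\beta=\beta(d)$. Our fields are
\[
q_\theta(x,z)\propto\exp\Bigl(-\beta U(x)+\sum_jz_jh_j(x)\Bigr),\qquad h_j=\epsilon\sum_{k\in V}\theta_{jk}\Phi_k .
\]
They have order $d$, because $d\ge3$.

\emph{Step 2 (Flip ratio).} Adding $t\in[-2,2]$ to $x^b(a)$ changes $L\sum_{k\in H_b}\widehat{x^b}(k)^3$ by
\begin{equation}\label{eq:taylor}
3t\sum_{k\in H_b}\widehat{x^b}(k)^2\chi_k(a)+O(1/L).
\end{equation}
Here we used that $\sum_{k\in H_b}\widehat{x^b}(k)$ is the average of $x^b$ over $H_b^\perp$. So $U$ changes by $O(1)$ between neighbors.

Call $\theta$ \emph{regular} if $|h_j|\le1$ everywhere for every $j$, and flipping one spin of $x$ always changes $\sum_jz_jh_j$ by at most $1$. We claim that this has probability at least $0.9$. The change under a flip is a Rademacher sum of variance at most $4\epsilon^2|H|/L$. Hoeffding's inequality and a union bound over $e^{O(L)}$ cases bound it by $C\epsilon\sqrt{|H|}$, with probability at least $0.95$.

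To bound $h_j$, call a vector \emph{flat} if, for some $s$, it has $s$ nonzero entries, all equal to $\pm s^{-1/2}$. Sorting and summing by parts writes a unit vector $y\in\mathbb R^L$ as a nonnegative combination of flat vectors. The total weight is
\[
\sum_s|y|_{(s)}(\sqrt s-\sqrt{s-1})\le\sqrt{1+\log L}.
\]
For flat $y^1,\dots,y^{d-1}$ with largest support size $s$, we have $\sum_{k\in V}\prod_by^b(k_b)^2\le|H|/s$. There are at most $(3L)^{ds}$ such tuples. So, with probability at least $0.95$, all the sums $\sum_k\theta_{jk}\prod_by^b(k_b)$ are $O(\sqrt{|H|\log L})$. By multilinearity, $|h_j|\le C\epsilon\sqrt{|H|}\log^{d/2}L$. The claim follows for small $c_0$.

Consequently, if $\theta$ is regular or differs from a regular array in one sign, then $q_\theta$ has flip ratio at most a constant $R_0/2$.

\emph{Step 3 (Pure states).} Let $\gamma=1/(8d)$, and for $k\in V$ let
\[
\cB_k=\{x:\widehat{x^b}(k_b)\ge1-\gamma\ \text{ for }0\le b<d\}.
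\]
On $\cB_k$ we have $\Phi_k\ge7/8$, so these sets are disjoint. All the terms of $U$ are nonnegative, and we claim that $U\ge\gamma L$ outside $\bigcup_k\cB_k$. If some block has $\max_{k\in H_b}\widehat{x^b}(k)<1-\gamma$, its cubic term is at least $\gamma L$. Otherwise $\prod_bx^b$ agrees with a nontrivial character at all but $d\gamma L/2$ sites, and the last term of $U$ is at least $7L/16$.

For $\beta\ge(d+1)/\gamma$, it follows that
\begin{equation}\label{eq:outside}
\sum_{x\notin\bigcup_k\cB_k}e^{L-\beta U(x)}\le1 .
\end{equation}
For $k\in V$, multiplying each $x^b$ by $\chi_{k_b}$ preserves $U$, maps $\cB_0$ onto $\cB_k$, and turns $\Phi_{k'}$ into $\Phi_{k'+k}$. We refer to this as symmetry.

\emph{Step 4 (Fluctuations within a state).} Let $\widetilde\lambda(x)\propto e^{-\beta U(x)}\cosh(\epsilon\Phi_0(x))^L$. Let $Z^\circ$ be its unnormalized mass on $\cB_0$, and let $\lambda=\widetilde\lambda(\cdot\mid\cB_0)$. The all-ones configuration shows that $Z^\circ\ge1$. On $\cB_0$ we have $|\Phi_k|\le\Phi_0$. Symmetry and \eqref{eq:outside} therefore give $\widetilde\lambda(\cB_0)\ge1/(|V|+1)$. Put $\mu(x)=\max_b\max_{k\ne0}|\widehat{x^b}(k)|$. We show that
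\begin{equation}\label{eq:mu}
\E_\lambda e^{cL\mu^2}\le CL^d .
\end{equation}

Regard $s=(x^0(a),\dots,x^{d-1}(a))$ as the value of site $a$. By \eqref{eq:taylor}, its conditional law under $\widetilde\lambda$, given the other sites, is proportional to
\[
\exp\Bigl(\frac\beta2\prod_bs^b+\sum_bF_a^b(x)s^b+O(1/L)\Bigr),\qquad
F^b_a=3\beta\sum_{k\in H_b}\widehat{x^b}(k)^2\chi_k(a)+\vartheta_b .
\]
Here $\vartheta_b\in[-1,1]$ is the derivative of $\log\cosh(\epsilon\Phi_0)$ with respect to $\widehat{x^b}(0)$, and it does not depend on $a$. Let $m_b(F_a)$ be the mean of $s^b$ when the error term is dropped. It differs from the true conditional mean by $O(1/L)$.

The sum in $F^b_a$ is the average of $x^b(a')x^b(a+a'+a'')$ over $a'\in\mathbb G$ and $a''\in H_b^\perp$. So changing one site moves every $F_a^b$ by $O(1/L)$. It follows that
\[
W=W_{b,k}=\sum_aW_a,\qquad W_a=\chi_k(a)\bigl(x^b(a)-\E_{\widetilde\lambda}[x^b(a)\mid\text{other sites}]\bigr),
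\]
moves by at most a constant $C_1$ when one site changes.

We now argue as in \cite{Chatterjee}. Let $W^{(a)}$ be $W$ with site $a$ reset to all ones, and let $M(t)=\E_{\widetilde\lambda}e^{tW}$. Each $W_a$ has conditional mean zero. Hence, for $C_1|t|\le1$,
\[
|M'(t)|=\Bigl|\sum_a\E_{\widetilde\lambda}W_a\bigl(e^{tW}-e^{tW^{(a)}}\bigr)\Bigr|\le4C_1L|t|M(t).
\]
Thus $M(t)\le e^{2C_1Lt^2}$. This also holds for larger $|t|$, because $|W|\le2L$. Therefore $\E_{\widetilde\lambda}\exp(c\max_{b,k}W_{b,k}^2/L)\le2dL$.

On $\cB_0$ we have $F_a^b\ge3\beta(2(1-\gamma)^2-1)-1\ge\beta$. For fields in $[\beta,\infty)^d$, the value $s$ differs from all ones with probability at most $2^de^{-\beta}$. The partial derivatives of $m_b$ are covariances, so on that region they are at most $2^{d+2}e^{-\beta}$ in absolute value. By Parseval, the standard deviation of $F^b_a$ over $a$ is at most $3\beta\mu$. For $k\ne0$ and large $\beta$, we conclude that
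\[
\Bigl|\frac1L\sum_a\chi_k(a)m_b(F_a)\Bigr|\le3d\,2^{d+2}\beta e^{-\beta}\mu\le\frac\mu2 .
\]
Hence $\mu\le\max_{b,k}|W_{b,k}|/L+\mu/2+O(1/L)$ on $\cB_0$. Together with the lower bound on $\widetilde\lambda(\cB_0)$, this proves \eqref{eq:mu}.

\emph{Step 5 (The states have comparable weights).} After averaging over $z$, the weight of $\cB_k$ is
\[
Z_k=\sum_{x\in\cB_k}e^{-\beta U(x)}\prod_j\cosh h_j(x).
\]
By symmetry the $Z_k$ are identically distributed. Let $Y=Z_0/Z^\circ$. We have $\E_\theta\cosh h_j=\prod_k\cosh(\epsilon\Phi_k)$. Each nonzero $k\in V$ has a nonzero entry, so $\sum_{k\ne0}\Phi_k^2\le d|H|\mu^2$. By \eqref{eq:mu} and Jensen's inequality,
\[
\E Y\le\E_\lambda e^{d\epsilon^2|H|L\mu^2/2}\le(CL^d)^{d\epsilon^2|H|/(2c)}\le1.01
\]
for small $c_0$. Convexity gives $\E_\theta\log\cosh h_j\ge\log\cosh(\epsilon\Phi_0)$, and so $\E\log Y\ge0$. Thus $\E[Y-1-\log Y]\le0.01$, which implies $\Pr(Y\le1/2)\le0.06$.

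By Markov's inequality, $\sum_kZ_k\le10|V|Z^\circ$ with probability at least $0.89$. By symmetry, $\E_\theta\E_{q_\theta}\Phi_k^2\le1/|V|$. Combine these facts with Step 2 and \eqref{eq:outside}. For each $k$, with probability at least $1/2$,
\begin{equation}\label{eq:good}
\theta\text{ is regular},\qquad q_\theta(\cB_k)\ge\frac1{22|V|},\qquad \E_{q_\theta}\Phi_k^2\le\frac{10}{|V|}.
\end{equation}

\emph{Step 6 (Assouad's argument).} Order $\mathbb G$. For a law $p$, let $\widehat m_j$ be the conditional mean of $z_j$ given $x$ and the earlier spins of $z$. Under $q_\theta$ this mean is $\tanh h_j(x)$. The chain rule and Pinsker's inequality give
\[
\KL(q_\theta\|p)\ge\frac12\sum_{j,k}\mathcal D_{jk}(\theta,p),\qquad
\mathcal D_{jk}(\theta,p)=\E_{q_\theta}\bigl[\mathbf 1_{\cB_k}(\tanh h_j-\widehat m_j)^2\bigr].
\]
Let $\theta$ satisfy \eqref{eq:good}, and let $\theta'$ be $\theta$ with the sign $\theta_{jk}$ reversed. Both fields lie in the class, and $q_{\theta'}\ge e^{-4\epsilon}q_\theta$. On $\cB_k$, the two values of $\tanh h_j$ differ by at least $c\epsilon$. Hence, for every $p$,
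\[
\mathcal D_{jk}(\theta,p)+\mathcal D_{jk}(\theta',p)\ge c\epsilon^2/|V| .
\]
By Lemma~\ref{lem:div} and the choice of $H$, we have $n\,\KL(q_\theta\|q_{\theta'})\le160n\epsilon^2/|V|\lesssim c_0$. The two laws of the sample are thus within total variation distance $1/2$. For any estimator, the two expected losses then sum to at least $c\epsilon^2/(2|V|)$.

Average over $\theta$, counting a loss of zero whenever $q_\theta$ lies outside the class, and sum over the $L|V|$ pairs $(j,k)$. The worst-case risk is
\[
\gtrsim L\epsilon^2\asymp\frac{\min\{D,\sqrt{D^d/n}\}}{\log^dD}.
\]
This completes the proof.\qed

\end{document}
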